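# On the Constraint Sets of Gradient-Corrected Temporal-Differences Learning: Exact Thresholds and Counterexamples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the constrained two-time-scale GTDb algorithm, also known as TDC or GTD(λ). It keeps its parameters in a set $B_\theta$ and its auxiliary weights in a set $B_x$. Existing convergence theorems require $B_x$ to contain the equilibrium of the auxiliary recursion for every $\theta\in B_\theta$, a condition that depends on the unknown model. Yu weakened this condition for the companion algorithm GTDa, but not for GTDb. We determine how far it can be weakened for GTDb.

For problems whose projected Bellman equation has a solution in $B_\theta$, we prove the following. (i) GTDb converges on every problem if and only if $B_x\supset B_\theta-B_\theta$. (ii) With balls of radii $R$ for $\theta$ and $r$ for $x$, it converges on every on-policy problem if and only if $r/R\ge((\sqrt5-1)/2)^{5/2}=0.3002\ldots$ For cubes the on-policy threshold is $2$. (iii) With discount factor $\gamma$ and importance ratios at most $\bar\rho$, no condition on the sizes of the sets is needed if and only if $4\gamma^2\bar\rho\le3+\lambda$. (iv) One ball can serve as both sets if and only if $(1+\lambda)\gamma\sqrt{\bar\rho}\le2$. Below the threshold in (ii), the algorithm can fail on a deterministic four-state cycle with an exactly representable value function, starting from zero.

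**Contents.** 1 Introduction · 2 Preliminaries · 3 Convergence Analyses · 4 Counterexamples · 5 Exact Thresholds · 6 Discussion · Appendix

## 1 Introduction

Gradient-based temporal-difference (TD) algorithms [7, 11] evaluate a policy by minimizing a projected Bellman error. They update a parameter vector $\theta$ slowly and an auxiliary vector $x$ quickly. For fixed $\theta$, the auxiliary recursion has an equilibrium $x_\theta$, from which the gradient is formed.

Yu [15] analyzed two such algorithms, GTDa (GTD2) and GTDb (TDC), with the iterates projected onto balls $B_\theta$ and $B_x$. For GTDb, the convergence theorems of [15] assume

$$B_x\supset\{x_\theta\mid\theta\in B_\theta\}.\tag{1.1}$$

For GTDa, a minimax argument reduces this to $x_{\rm opt}\in\operatorname{int}B_x$, where $x_{\rm opt}$ is the auxiliary equilibrium at an optimal $\theta$ [15, Theorem 4.5]. The latter condition is automatic when the projected Bellman equation has a solution in $B_\theta$. Remark 4.4 of [15] suggests that this gives GTDa an advantage. It leaves open whether GTDb needs a stronger condition, and if so, which one.

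We show that the advantage is real, but that (1.1) can be replaced by conditions involving only the constraint sets and known parameters. Let $B_\theta$ and $B_x$ have radii $R$ and $r$, and suppose that $B_\theta$ contains a solution. The following conditions are necessary and sufficient for convergence on the whole of the stated class.

| Class of problems | Constraint sets | Condition |
|---|---|---|
| all | convex | $B_x\supset B_\theta-B_\theta$ |
| on-policy | balls | $r\ge c_0R$, where $c_0=\big(\tfrac{\sqrt5-1}{2}\big)^{5/2}$ |
| on-policy | cubes | $r\ge2R$ |
| given $\gamma,\lambda,\bar\rho$ | every pair of sets | $4\gamma^2\bar\rho\le3+\lambda$ |
| given $\gamma,\lambda,\bar\rho$ | equal balls | $(1+\lambda)\gamma\sqrt{\bar\rho}\le2$ |

By comparison, (1.1) can demand an arbitrarily large ratio $r/R$, even on-policy. The thresholds are formulated for the mean ordinary differential equation (ODE), and we transfer both convergence and failure to the iterates.

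To our knowledge, later work has not relaxed (1.1). The finite-time analysis of projected TDC by Xu, Zou and Liang [14] assumes $r\ge2\|C^{-1}\|\|A\|R$, in the notation of Section 2, and this implies (1.1). Mahadevan et al. [8] prove almost sure convergence of TDC with traces when there is no projection. Singh, Borkar and Moulines [10] give tracking bounds for projected two-time-scale algorithms, with convergence conditional on a Lyapunov function for the projected ODE. Bai, Doan and Romberg [2] treat projections onto subspaces.

Two other works are close to our starting point. Patterson, Liao and White [9, Appendix C] observe that clipping the auxiliary function biases the gradient-correction update while leaving its fixed point in place. Our Lemma 2.1 is the counterpart of that observation for projected weights. Ghiassian et al. [4] interpolate between TDC and TD by a fixed ridge penalty on $x$, and an active ball constraint acts as such a penalty with a coefficient that depends on $\theta$. Our contribution is the global analysis of the biased dynamics. The bias can create a second attractor on the boundary of $B_\theta$, and we determine when it can do so.

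Section 2 describes the algorithm and its mean ODE. Section 3 proves the sufficient conditions, and Section 4 constructs the counterexamples. Section 5 combines them into exact thresholds, and Section 6 discusses what remains open. The appendix contains a tracking argument.

## 2 Preliminaries

We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product. For a closed convex set $D$, we write $\Pi_D$ for the Euclidean projection and $\mathcal N_D$ for the normal cone.

### 2.1 Problem Setup and the Algorithm

Let $P$ and $P^o$ be the target and behavior transition matrices on a finite state space. We assume that $P^o$ is irreducible, with invariant distribution $\xi$, and that $P^o_{ss'}=0$ implies $P_{ss'}=0$. Put $\Xi=\operatorname{diag}(\xi)$ and $\langle v,w\rangle_\xi=v^\top\Xi w$. The feature vectors $\phi(s)\in\mathbb R^d$ form the rows of a matrix $\Phi$, and $L$ denotes their span.

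Fix $\gamma\in(0,1)$ and $\lambda\in[0,1)$. The algorithm observes a trajectory $\{S_n\}$ of $P^o$ and rewards $\mathsf R_{n+1}$. Write $\phi_n=\phi(S_n)$ and $\rho_n=P_{S_nS_{n+1}}/P^o_{S_nS_{n+1}}$. The traces are $e_n=\lambda\gamma\rho_{n-1}e_{n-1}+\phi_n$. Define

$$A_n=\rho_ne_n(\gamma\phi_{n+1}-\phi_n)^\top,\quad b_n=\rho_ne_n\mathsf R_{n+1},\quad H_n=(1-\lambda)\gamma\rho_ne_n\phi_{n+1}^\top,\quad C_n=\phi_n\phi_n^\top.$$

Constrained GTDb, with stepsizes $\alpha_n\ll\beta_n$, is

$$\begin{aligned}\theta_{n+1}&=\Pi_{B_\theta}\big(\theta_n+\alpha_n(A_n\theta_n+b_n-H_n^\top x_n)\big),\\ x_{n+1}&=\Pi_{B_x}\big(x_n+\beta_n(A_n\theta_n+b_n-C_nx_n)\big).\end{aligned}$$

Throughout, $B_\theta$ and $B_x$ are compact convex sets with the origin in their interiors. Balls and cubes are centered at the origin. Unless both sets are balls, we assume that $\Phi$ has full column rank.

Let $A,b,H,C$ be the stationary means of the four coefficients. By [15, Proposition 2.1], $b\in L$ and

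$$C=\Phi^\top\Xi\Phi,\qquad H=\Phi^\top\Xi P^{(\lambda)}\Phi,\qquad A=H-C,$$

where $P^{(\lambda)}=(1-\lambda)\gamma P(I-\lambda\gamma P)^{-1}$.

Let $x_\theta$ be the unique solution in $L$ of $Cx=A\theta+b$. The projected Bellman error is $J(\theta)=\frac12\langle x_\theta,Cx_\theta\rangle$, and $\nabla J(\theta)=A^\top x_\theta$. Let $\Theta_{\rm opt}=\arg\min_{B_\theta}J$. Since $C$ is positive definite on $L$, the vector $x_\theta$ takes a single value $x_{\rm opt}$ on $\Theta_{\rm opt}$.

We call a problem *solvable* if $A\theta^*+b=0$ for some $\theta^*\in B_\theta$. In that case $\Theta_{\rm opt}$ is the set of such $\theta^*$, and $x_{\rm opt}=0$.

### 2.2 The Associated Mean ODE

Following [15, Section 4.3], define

$$\tilde J(\theta)=\max_{x\in B_x}\big\{\langle x,A\theta+b\rangle-\tfrac12\langle x,Cx\rangle\big\},$$

and let $\tilde x(\theta)$ be the unique maximizer in $L$. This is the equilibrium of the constrained auxiliary recursion. By strong concavity on $L$, it is a Lipschitz function of $A\theta+b$, and $\nabla\tilde J(\theta)=A^\top\tilde x(\theta)$. Also $\tilde J\ge0$, with equality exactly when $A\theta+b=0$.

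The mean ODE at the slow time-scale is

$$\dot\theta=\Pi_Tf(\theta),\qquad f(\theta)=A\theta+b-H^\top\tilde x(\theta),\tag{2.1}$$

where $T$ is the tangent cone of $B_\theta$ at $\theta$. Equivalently, $\dot\theta\in f(\theta)-\mathcal N_{B_\theta}(\theta)$. For a Lipschitz field, solutions of such an inclusion exist, are unique, and depend continuously on the initial point [1, 3].

**Lemma 2.1.** *Write $x=\tilde x(\theta)$, $g=\nabla\tilde J(\theta)$ and $\nu=A\theta+b-Cx$. Then*

$$f(\theta)=\nu-g,\qquad\nu\in\mathcal N_{B_x}(x).\tag{2.2}$$

*If $A\theta^*+b=0$, then*

$$\langle g,\theta-\theta^*\rangle=\langle x,Cx\rangle+\langle x,\nu\rangle\ge\tilde J(\theta).\tag{2.3}$$

*Proof.* The inclusion is the optimality condition for $x$, and the formula for $f$ follows from $H=A+C$. For (2.3), use $A(\theta-\theta^*)=Cx+\nu$ and $\tilde J(\theta)=\frac12\langle x,Cx\rangle+\langle x,\nu\rangle$. ∎

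The mean field of GTDa is $-g$. Thus GTDb differs from GTDa by the normal vector $\nu$ of the auxiliary constraint. We keep the notation $x,g,\nu$ in Sections 3 and 4.

**Definition 2.1.** The ODE (2.1) is *convergent* if $\operatorname{dist}(\theta(t),\Theta_{\rm opt})\to0$ uniformly over initial points in $B_\theta$. A *trap* is a nonempty compact set $K\subset B_\theta\setminus\Theta_{\rm opt}$ such that every solution starting in $K$ lies, for all $t>0$, in the interior of $K$ relative to $B_\theta$.

Convergence means that the limit set of the ODE, as defined in [15], lies in $\Theta_{\rm opt}$. An ODE with a trap is not convergent.

**Lemma 2.2.** *Let $V\ge0$ be continuously differentiable on $B_\theta$, with zero set $\Theta_{\rm opt}$. Suppose $\langle\nabla V,\Pi_Tf\rangle\le-U$, where $U\ge0$ is continuous and is positive outside $\Theta_{\rm opt}$. Then (2.1) is convergent.*

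*Proof.* The function $V$ is nonincreasing along solutions. For each $\delta>0$, it decreases at a uniformly positive rate on the compact set $\{V\ge\delta\}$. ∎

### 2.3 From the ODE to the Iterates

The first result we need is contained in [15].

**Proposition 2.1 (Yu).** *Let $B_\theta,B_x$ be balls, let $x_0,e_0\in L$, and suppose (2.1) is convergent. Then $\operatorname{dist}(\theta_n,\Theta_{\rm opt})\to0$ in each of the following senses:*

1. *in mean, for the slowly diminishing stepsizes of [15, Assumption 3.1];*
2. *in probability, for constant stepsizes, as $\beta\to0$, $\alpha/\beta\to0$ and $\alpha n\to\infty$;*
3. *almost surely, for bounded traces and square-summable stepsizes as in [15, Assumption 5.1(i)–(iii)].*

These are Theorems 3.4 and 5.1 of [15], in the generality explained in Remark 3.1 and Section 5.1.1 there. Their proofs use (1.1) only to identify the limit sets of the two mean ODEs. For an arbitrary ball $B_x$, the fast limit set is the graph of $\tilde x$ by [15, Lemmas 4.8 and 4.9], because GTDa and GTDb have the same $x$-iteration. The slow ODE is then (2.1).

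To handle traps and general convex sets, we use a pathwise statement. Let $W_n=(A_n,b_n,H_n,C_n)$ and $W=(A,b,H,C)$.

**Condition 2.1.** For some $\kappa\in(0,1]$ and some constant $\bar w$, almost surely

$$\sum_{i<n}(W_i-W)=o(n^\kappa),\qquad\sum_{i<n}(|W_i|-\bar w)=o(n^\kappa).$$

Both stepsize sequences are positive and nonsummable, $\alpha_n/\beta_n\to0$, and $\beta_n=O(n^{-\kappa})$. The ratios $\alpha_{n+1}/\alpha_n$ and $\beta_{n+1}/\beta_n$ are $1+O(1/n)$.

With noiseless rewards, the two averaging requirements hold for $\kappa=1$ by [15, Theorem 2.1(ii)]. One can then take $\beta_n=1/(n+2)$ and $\alpha_n=\beta_n/\log(n+2)$. If in addition $\lambda=0$, they hold for every $\kappa>1/2$, since $W_n$ is a function of a finite Markov chain. On a deterministic cycle with noiseless rewards they hold for every $\kappa>0$, since $W_n$ approaches a periodic sequence geometrically.

**Proposition 2.2.** *Suppose $\Phi$ has full column rank and Condition 2.1 holds.*

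1. *If (2.1) is convergent, then $\operatorname{dist}(\theta_n,\Theta_{\rm opt})\to0$ almost surely.*
2. *Let $K$ be a trap, and let $\delta>0$, $\theta_0\in K$ and $x_0\in B_x$. Run the algorithm with stepsizes $\alpha_{n+N},\beta_{n+N}$. As $N\to\infty$, the probability that $\operatorname{dist}(\theta_n,K)\le\delta$ for all $n$ tends to $1$.*

The proof is an averaging argument in the manner of Kushner and Clark [5] (see also [6]) and is given in the appendix.

### 2.4 Classes of Problems

For $\bar\rho\ge1$, let $\mathcal P(\gamma,\lambda,\bar\rho)$ be the class of problems with parameters $\gamma,\lambda$ and with $P\le\bar\rho P^o$ entrywise. The on-policy class is the case $\bar\rho=1$. Define

$$\sigma=\gamma\sqrt{\bar\rho},\qquad m=\frac{(1-\lambda)\sigma}{1-\lambda\sigma}\ \text{ if }\lambda\sigma<1,\qquad m=\infty\ \text{ otherwise}.$$

Note that $m-1$ and $\sigma-1$ have the same sign. The next lemma extends a standard on-policy estimate [13].

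**Lemma 2.3.** *For a problem in $\mathcal P(\gamma,\lambda,\bar\rho)$, we have $\|\gamma Pv\|_\xi\le\sigma\|v\|_\xi$ for all $v$. If $m<\infty$, then $\langle x,Ax\rangle\le(m-1)\langle x,Cx\rangle$ for all $x$. When $1<m<\infty$, this inequality is strict for nonzero $x\in L$.*

*Proof.* Jensen's inequality gives $\|Pv\|_\xi^2\le\bar\rho\sum_{s,s'}\xi_sP^o_{ss'}v(s')^2=\bar\rho\|v\|_\xi^2$. Summing the Neumann series gives $\|P^{(\lambda)}\|_\xi\le m$, and the second claim follows by Cauchy–Schwarz. Equality would force $P^{(\lambda)}\Phi x=m\Phi x$. For $m>1$ and $\Phi x\ne0$, this is impossible because $P^{(\lambda)}$ is substochastic. ∎

**Definition 2.2.** A pair $(B_\theta,B_x)$ is *safe* for a class if (2.1) is convergent for every solvable problem in the class. The pair *fails* on the class if (2.1) has a trap for some problem in the class with the following properties:

- the rewards are noiseless;
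- $A$ and $C$ are nonsingular;
- the true value function is $\Phi\theta^*$ for some $\theta^*\in\operatorname{int}B_\theta$.

For balls or cubes specified only by their radii, "safe" means safe in every dimension.

## 3 Convergence Analyses

This section gives three sufficient conditions, each of which allows the auxiliary constraint to be active:

- arbitrary problems and convex sets: Theorem 3.1;
- balls, using a bound on the off-policy mismatch: Theorem 3.2;
- sets of arbitrary size, under strong discounting: Theorem 3.3.

The first two use only the matrices $A$ and $C$. They therefore also apply to the state-dependent discounts and to all three ways of setting $\lambda$ in [15].

### 3.1 A Condition for All Problems

**Theorem 3.1.** *If $B_x\supset x_{\rm opt}+B_\theta-B_\theta$, then (2.1) is convergent. For balls, it suffices that $r\ge|x_{\rm opt}|+2R$. Solvability is not required.*

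*Proof.* Let $V(\theta)=\frac12\operatorname{dist}(\theta,\Theta_{\rm opt})^2$. Then $\nabla V(\theta)=\theta-\bar\theta$, where $\bar\theta$ is the nearest point of $\Theta_{\rm opt}$. Since $f-\Pi_Tf\in\mathcal N_{B_\theta}(\theta)$,

$$\langle\theta-\bar\theta,\Pi_Tf\rangle\le\langle\theta-\bar\theta,f\rangle.\tag{3.1}$$

Write $\bar x=x_{\rm opt}$. We have $A(\theta-\bar\theta)=C(x-\bar x)+\nu$ and $f=\nu-A^\top(x-\bar x)-\nabla J(\bar\theta)$. Hence

$$\langle\theta-\bar\theta,f\rangle=-\langle x-\bar x,C(x-\bar x)\rangle+\langle\nu,(\bar x+\theta-\bar\theta)-x\rangle-\langle\theta-\bar\theta,\nabla J(\bar\theta)\rangle.$$

The second term is nonpositive because $\bar x+\theta-\bar\theta\in B_x$. The third is nonpositive by the optimality of $\bar\theta$.

The first term is continuous in $\theta$ and vanishes only if $x=\bar x$. In that case $x\in\operatorname{int}B_x$, so $\nu=0$ and $x_\theta=\bar x$, which gives $\theta\in\Theta_{\rm opt}$. Lemma 2.2 applies. ∎

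### 3.2 Balls

For balls, $\nu$ is parallel to $x$. This lets us use the objective $\tilde J$ of GTDa as a Lyapunov function, although GTDb does not follow its gradient. The constant that arises is

$$c_0=\max_{0\le s<1}\frac{s(1-s)}{\sqrt{1-s^2}}=s_0^{5/2},\qquad s_0=\frac{\sqrt5-1}{2}.\tag{3.2}$$

Indeed, the logarithmic derivative $1/s-1/(1-s^2)$ vanishes only at $s_0$, where $1-s_0=s_0^2$ and $1-s_0^2=s_0$. For $\varepsilon\ge c_0^2$, put

$$c(\varepsilon)=\sqrt\varepsilon\ \text{ if }\varepsilon\le1,\qquad c(\varepsilon)=\frac{2\varepsilon}{1+\varepsilon}\ \text{ if }\varepsilon\ge1.$$

**Theorem 3.2.** *Consider a solvable problem and $\varepsilon\ge c_0^2$ such that $\langle x,Ax\rangle<\varepsilon\langle x,Cx\rangle$ for all nonzero $x\in L$. If $B_\theta,B_x$ are balls with $r\ge c(\varepsilon)R$, then (2.1) is convergent.*

*Proof.* Write $c=c(\varepsilon)$ and fix $\theta^*\in\Theta_{\rm opt}$. We shall find $\eta\in(0,1)$ such that on $B_\theta$,

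$$\langle g,\Pi_Tf\rangle\le-\frac{\eta}{4R^2}\langle g,\theta-\theta^*\rangle^2.\tag{3.3}$$

By (2.3), Lemma 2.2 then applies with $V=\tilde J$.

On $\Theta_{\rm opt}$ we have $g=0$, so let $\theta\notin\Theta_{\rm opt}$. Then $g\ne0$ by (2.3). Define

$$D=\frac{\langle g,\theta-\theta^*\rangle}{R|g|}\in(0,2],\qquad p=\frac{\max\{0,\langle g,x\rangle\}}{r|g|}\in[0,1].$$

*A bound on $\nu$.* Suppose $\nu\ne0$, so that $|x|=r$ and $\nu=|\nu|x/r$. Choose $\varepsilon_0\in(0,\varepsilon)$ such that $\langle y,Ay\rangle\le\varepsilon_0\langle y,Cy\rangle$ for all $y\in L$. Since $\langle g,x\rangle=\langle x,Ax\rangle$,

$$(\varepsilon_0/\varepsilon)\langle x,Cx\rangle\ge rp|g|/\varepsilon.$$

The form $\langle x,Cx\rangle$ is bounded away from zero on $\{x\in L:|x|=r\}$, and $\langle g,\theta-\theta^*\rangle$ is bounded on $B_\theta$. So for some $\eta\in(0,1)$ independent of $\theta$,

$$(1-\varepsilon_0/\varepsilon)\langle x,Cx\rangle\ge\eta DR|g|.$$

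By (2.3), $r|\nu|=DR|g|-\langle x,Cx\rangle$. The last two displays and $r\ge cR$ therefore give

$$|\nu|\le(1-\eta)|g|\Big(\frac Dc-\frac p\varepsilon\Big)\qquad\text{whenever }\nu\ne0.\tag{3.4}$$

Now write $\Pi_Tf=f-\mu\theta$ with $\mu\ge0$.

*Case 1: $\mu\langle g,\theta\rangle\ge0$.* We have $p(2/c-p/\varepsilon)\le1$. Indeed, the right side minus the left equals $(1-p/\sqrt\varepsilon)^2$ if $\varepsilon\le1$, and $(1-p)(1-p/\varepsilon)$ if $\varepsilon\ge1$. Hence, whether or not $\nu=0$,

$$\langle g,\Pi_Tf\rangle\le-|g|^2+p|g||\nu|\le-\eta|g|^2.$$

Since $D\le2$, this implies (3.3).

*Case 2: $\mu>0$ and $\langle g,\theta\rangle<0$.* Here $|\theta|=R$, and $\Pi_Tf$ is the component of $f$ orthogonal to $\theta$. Put $s=-\langle g,\theta\rangle/(R|g|)$. Since $|\theta^*|\le R$, we have $0<D\le1-s$, so $s\in(0,1)$.

Put $t=\sqrt{1-s^2}$. The component of $g$ orthogonal to $\theta$ is $t|g|\tau$ for a unit vector $\tau$, and

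$$\langle g,\Pi_Tf\rangle=-t^2|g|^2+t|g|\langle\tau,\nu\rangle.\tag{3.5}$$

The vector $\tau$ is the sum of $tg/|g|$ and a vector of length $s$. Therefore $\langle\tau,x/r\rangle\le\min\{1,s+tp\}$. We claim that

$$\min\{1,s+tp\}\Big(\frac{1-s}{c}-\frac p\varepsilon\Big)\le t.\tag{3.6}$$

We may assume the second factor is positive. If $\varepsilon\ge1$, then $c\ge1$ and the left side is at most $1-s\le t$.

If $\varepsilon\le1$, put $k=s/(tc)$ and $y=p/c$. The left side of (3.6) is at most $t(k+y)(1-s-y)$. When $k\ge1-s$, (3.2) gives

$$(k+y)(1-s-y)\le k(1-s)\le c_0/c\le1.$$

When $k<1-s$, the same product is at most $(k+1-s)^2/4\le1$. This proves (3.6).

By (3.4) and (3.6), $\langle\tau,\nu\rangle\le(1-\eta)t|g|$, and this also holds when $\nu=0$. So (3.5) is at most $-\eta t^2|g|^2$. Since $D\le1-s\le t$, we obtain (3.3). ∎

### 3.3 Constraint Sets of Arbitrary Size

Let $A\theta^*+b=0$, and introduce the following functions on the state space:

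$$v=\Phi(\theta-\theta^*),\qquad w=P^{(\lambda)}v,\qquad u=w-v,\qquad y=\Phi x.$$

Then

$$\langle\theta-\theta^*,f\rangle=\langle v,u\rangle_\xi-\langle w,y\rangle_\xi,\qquad\langle y,u-y\rangle_\xi=\langle x,\nu\rangle\ge0.\tag{3.7}$$

The inequality says that $y$ lies in the $\xi$-ball with center $u/2$ and radius $\|u\|_\xi/2$. The maximum of $\langle v,u\rangle_\xi-\langle w,y\rangle_\xi$ over this ball is

$$\langle v,u\rangle_\xi-\tfrac12\langle w,u\rangle_\xi+\tfrac12\|w\|_\xi\|u\|_\xi=\tfrac14\Delta(v,w),$$

where

$$\Delta(v,w)=\|w\|_\xi^2-\|v\|_\xi^2-3\|u\|_\xi^2+2\|w\|_\xi\|u\|_\xi.\tag{3.8}$$

**Theorem 3.3.** *If $4\sigma^2\le3+\lambda$, then every pair $(B_\theta,B_x)$ is safe for $\mathcal P(\gamma,\lambda,\bar\rho)$.*

*Proof.* We have $w=\gamma P((1-\lambda)v+\lambda w)$. By Lemma 2.3,

$$\frac4{3+\lambda}\|w\|_\xi^2\le\|(1-\lambda)v+\lambda w\|_\xi^2=(1-\lambda)\|v\|_\xi^2+\lambda\|w\|_\xi^2-\lambda(1-\lambda)\|u\|_\xi^2.$$

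Equivalently, $\|v\|_\xi^2\ge\frac{4+\lambda}{3+\lambda}\|w\|_\xi^2+\lambda\|u\|_\xi^2$. Consequently

$$4\langle\theta-\theta^*,f\rangle\le\Delta(v,w)\le-\frac{\big(\|w\|_\xi-(3+\lambda)\|u\|_\xi\big)^2}{3+\lambda}\le0.\tag{3.9}$$

For $\theta\notin\Theta_{\rm opt}$, the left side is strictly negative:

- If $\nu=0$, this follows from (2.2) and (2.3).
- If $w=0$, the left side equals $-4\|v\|_\xi^2<0$.
- If $\nu\ne0$ and $w\ne0$, then $\langle x,\nu\rangle>0$ because $0\in\operatorname{int}B_x$. So $y$ is interior to the ball above, and the first inequality in (3.9) is strict.

Take $\theta^*$ to be the point of $\Theta_{\rm opt}$ nearest to $\theta$. By (3.1), Lemma 2.2 applies with $V=\frac12\operatorname{dist}(\cdot,\Theta_{\rm opt})^2$ and $U=-\langle\theta-\theta^*,f\rangle$. ∎

## 4 Counterexamples

We now construct problems that match the conditions of Section 3:

- an off-policy example for general convex sets: Theorem 4.1;
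- an on-policy four-state cycle, for discs and squares: Theorem 4.2;
- an on-policy example at the discount threshold: Theorem 4.3.

### 4.1 Two Tools

In each example we choose $\theta^*$ and give the transition $(s,s')$ the reward $\phi(s)^\top\theta^*-\gamma\phi(s')^\top\theta^*$. The value function is then $\Phi\theta^*$, and $b=-A\theta^*$. If $A$ is nonsingular, $\Theta_{\rm opt}=\{\theta^*\}$.

The first lemma shows that off-policy sampling can imitate an on-policy problem with a larger discount factor, even one above $1$. It uses a long version of the growing-feature example of Tsitsiklis and Van Roy [12].

**Lemma 4.1.** *Let $Q$ be an irreducible stochastic matrix with invariant distribution $\pi$, and let $\Psi$ be a feature matrix on its states. Put $G_j=\Psi^\top\operatorname{diag}(\pi)Q^j\Psi$. Let $\gamma'\in[\gamma,\sigma]$ satisfy $\lambda\gamma'<1$. Then for each $N\ge1$, the class $\mathcal P(\gamma,\lambda,\bar\rho)$ contains a problem with*

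$$C=G_0,\qquad H=(1-\lambda)\sum_{j\ge1}\lambda^{j-1}k_{j,N}G_j.$$

*The numbers $k_{j,N}\in[0,\gamma'^j]$ do not depend on $Q$ or $\Psi$, and $k_{j,N}\to\gamma'^j$ as $N\to\infty$. In particular, $H$ tends to the matrix given by the on-policy formula for $(Q,\Psi)$ with discount $\gamma'$.*

*Proof.* If $\gamma'=\gamma$, use the on-policy problem itself. Otherwise let $\varrho=(\gamma'/\gamma)^2\in(1,\bar\rho]$, and use states $(s,i)$ with $0\le i\le N$.

Under both policies, $s$ evolves according to $Q$, independently of the counter $i$. Under the target policy, $i$ increases by one modulo $N+1$. Under the behavior policy, a counter $i<N$ increases with probability $1/\varrho$ and otherwise resets to $0$, while the counter $N$ always resets.

The importance ratios are $0$, $1$ and $\varrho$. The behavior counter is irreducible and aperiodic, so the product chain is irreducible. Its invariant distribution is $\pi_s\varrho^{-i}/Z$, where $Z$ is a normalizing constant. Take

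$$\phi(s,i)=\big(Z/(N+1)\big)^{1/2}\varrho^{i/2}\psi(s),$$

where $\psi(s)^\top$ is row $s$ of $\Psi$. Then $\Phi^\top\Xi(\gamma P)^j\Phi=k_{j,N}G_j$, with

$$k_{j,N}=\frac{\gamma^j}{N+1}\sum_{i=0}^N\varrho^{(i\oplus j-i)/2}$$

and $\oplus$ denoting addition modulo $N+1$. We have $i\oplus j-i\le j$, with equality for $i\le N-j$. This gives the claims about $k_{j,N}$. The last claim follows by dominated convergence. ∎

**Lemma 4.2.** *Let $\ell_1,\dots,\ell_k$ be continuous functions that are continuously differentiable near their zeros. Suppose $K=\{\theta\in B_\theta\mid\ell_j(\theta)\ge0\text{ for all }j\}$ is nonempty and disjoint from $\Theta_{\rm opt}$. If each $\langle\nabla\ell_j,\Pi_Tf\rangle$ has a positive lower bound near the face $K\cap\{\ell_j=0\}$, then $K$ is a trap.*

*It suffices to check $\langle\nabla\ell_j,f\rangle>0$ on that face in either of the following cases:*

1. *$B_\theta$ is a ball, and $\ell_j$ is linear or equals $|\theta|-R'$ with $0<R'<R$;*
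2. *$B_\theta$ is a cube, and $\ell_j=\theta_i-R'$ with $|R'|<R$.*

*Proof.* Along a solution, $\ell_j$ is strictly increasing near its face. So a solution starting in $K$ immediately makes every $\ell_j$ positive and cannot return to a face.

For a ball and a linear $\ell_j$, projection changes $\langle\nabla\ell_j,f\rangle$ by $-\mu\ell_j(\theta)$ with $\mu$ bounded, and this is small near the face. In the other cases, projection does not change it near the face. ∎

The strict inequalities in cases 1 and 2 survive small changes of $A$ and $\theta^*$ with $C$ fixed, because $f$ then changes uniformly little on $B_\theta$. We use this to move $\theta^*$ into the interior and to apply Lemma 4.1.

### 4.2 An Off-Policy Example

**Theorem 4.1.** *Let $\sigma>1$ and $q=1-1/m\in(0,1]$. If $B_x\not\supset q(B_\theta-B_\theta)$, then $(B_\theta,B_x)$ fails on $\mathcal P(\gamma,\lambda,\bar\rho)$.*

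*Proof.* Let $h_\theta,h_x$ be the support functions of the two sets. By separation, there is a unit vector $a$ with $q\big(h_\theta(a)+h_\theta(-a)\big)>h_x(a)$.

In Lemma 4.1, the number $m'=(1-\lambda)\sum_j\lambda^{j-1}k_{j,N}$ can be made to approach $m$ by the choice of $\gamma'$ and $N$. We can therefore fix $m'>1$, $\theta^*\in\operatorname{int}B_\theta$ and $\eta>0$ such that

$$k_0:=(m'-1)\big(h_\theta(a)-2\eta-\langle a,\theta^*\rangle\big)-m'h_x(a)>0.$$

Let $Q$ have $2d$ states and uniform rows. Use the features $a\pm\delta\sqrt d\,\mathbf 1_i$, where $\mathbf 1_i$ is the $i$-th coordinate vector. Lemma 4.1 gives a problem with $C=aa^\top+\delta^2I$ and $H=m'aa^\top$. For small $\delta>0$, both $A$ and $C$ are nonsingular, and

$$f(\theta)=k(\theta)a-\delta^2(\theta-\theta^*),\qquad k(\theta)=(m'-1)\langle a,\theta-\theta^*\rangle-m'\langle a,\tilde x(\theta)\rangle.$$

Let $K=\{\theta\in B_\theta\mid\langle a,\theta\rangle\ge h_\theta(a)-\eta\}$. It excludes $\theta^*$ because $k_0>0$.

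Let $d_0$ be the diameter of $B_\theta$, and suppose $h_\theta(a)-\langle a,\theta\rangle\in[\eta/2,2\eta]$. Then $k(\theta)\ge k_0$. The direction from $\theta$ to a maximizer of $\langle a,\cdot\rangle$ on $B_\theta$ lies in $T$, so $|\Pi_Ta|\ge\eta/(2d_0)$. The map $\Pi_T$ is nonexpansive and positively homogeneous, and $\langle a,\Pi_Ta\rangle=|\Pi_Ta|^2$. Hence

$$\langle a,\Pi_Tf\rangle\ge\frac{k_0\eta^2}{4d_0^2}-\delta^2d_0.$$

This is positive for small $\delta$, so $K$ is a trap by Lemma 4.2. ∎

**Remark 4.1 (About condition (1.1)).** In dimension one we may take $\delta=0$ and $\theta^*=0$. There is then a trap whenever $r<(m'-1)R/m'$, while (1.1) asks for $r\ge(m'-1)R$. Letting $m'\downarrow1$ shows that the radius required by (1.1) cannot be multiplied by any fixed factor less than $1$.

### 4.3 An On-Policy Four-State Cycle

**Theorem 4.2.** *Fix $\lambda\in[0,1)$ and $d=2$. Suppose that either*

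1. *$B_\theta,B_x$ are discs with $r<c_0R$, or*
2. *$B_\theta=[-R,R]^2$ and $B_x=[-r,r]^2$ with $r<2R$.*

*Then there is $\gamma_0<1$ such that the pair fails on every class $\mathcal P(\gamma,\lambda,\bar\rho)$ with $\sigma\ge\gamma_0$. For $\gamma\ge\gamma_0$, it fails on an on-policy deterministic cycle with four states. In case 1, the trap contains the origin.*

*Proof.* Let $Q$ be the shift $k\mapsto k+1$ modulo $4$. The functions

$$\mathsf c(k)=\sqrt2\cos(\pi k/2),\qquad\mathsf s(k)=\sqrt2\sin(\pi k/2)$$

and the constant $1$ are orthonormal under the uniform distribution. They satisfy $Q\mathsf c=-\mathsf s$ and $Q\mathsf s=\mathsf c$. Given an orthonormal basis $(\mathbf i,\mathbf j)$ of $\mathbb R^2$ and numbers $a,M>0$, use the features

$$\psi(k)=\mathsf c(k)\,\mathbf i+\big(a\,\mathsf s(k)+M\big)\mathbf j.$$

We first compute the on-policy matrices at the limiting discount $\gamma'=1$, where they are continuous in $\gamma'$ because $\lambda<1$. The operator $P^{(\lambda)}-I$ annihilates constants. On the span of $\mathsf c$ and $\mathsf s$ it equals $k_1Q-k_2I$, where

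$$k_1=\frac{1-\lambda}{1+\lambda^2},\qquad k_2=\frac{1+\lambda}{1+\lambda^2}.$$

In the basis $(\mathbf i,\mathbf j)$, therefore,

$$A=\begin{pmatrix}-k_2&ak_1\\-ak_1&-a^2k_2\end{pmatrix},\qquad C=\begin{pmatrix}1&0\\0&a^2+M^2\end{pmatrix}.$$

Both matrices are nonsingular, and $A$ does not depend on $M$.

*The limiting field.* Suppose the ray through $\mathbf i$ leaves $B_x$ at a point $r_0\mathbf i$ where the normal cone is a single ray. Let $\mathbf n$ generate that ray, with $\langle\mathbf n,\mathbf i\rangle=1$. Let $K$ be a compact set on which $\langle\mathbf j,\theta-\theta^*\rangle>0$. For large $a$,

$$u_1:=\langle\mathbf i,A(\theta-\theta^*)\rangle=ak_1\langle\mathbf j,\theta-\theta^*\rangle-k_2\langle\mathbf i,\theta-\theta^*\rangle>r_0\quad\text{on }K.$$

Fix such an $a$ and let $M\to\infty$. Since $\tilde J\ge0$, the quantity $(a^2+M^2)\langle\mathbf j,x\rangle^2$ stays bounded, so $\langle\mathbf j,x\rangle\to0$. Every limit point of $x$ therefore maximizes $u_1t-t^2/2$ among the points $t\mathbf i\in B_x$. Thus $x\to r_0\mathbf i$.

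Next, $\langle\nu,\mathbf i\rangle\to u_1-r_0>0$. Since the normal cone has a closed graph, $\nu/|\nu|\to\mathbf n/|\mathbf n|$. Consequently

$$\nu\to(u_1-r_0)\mathbf n,\qquad g=A^\top x\to r_0(-k_2\mathbf i+ak_1\mathbf j).$$

The same argument applies along any convergent sequence of points of $K$, so these limits are uniform on $K$. By (2.2), taking $a$ large and then $M$ large makes $f/(ak_1)$ uniformly as close as we wish on $K$ to

$$f_\infty(\theta)=\langle\mathbf j,\theta-\theta^*\rangle\,\mathbf n-r_0\,\mathbf j.$$

*Discs.* Take $\mathbf i=\mathbf n=(1,0)$, $\mathbf j=(0,1)$, $r_0=r$ and $\theta^*=(0,-R)$. Then $f_\infty(\theta)=(\theta_2+R,-r)$. With $t_0=\sqrt{1-s_0^2}$, let $K$ be the sector of $B_\theta$ defined by

$$\ell_1(\theta)=-\theta_2\ge0,\qquad\ell_2(\theta)=s_0\theta_1+t_0\theta_2\ge0.$$

It contains the origin, and $\theta_2+R\ge R(1-s_0)>0$ on it. On $K$,

$$\langle\nabla\ell_1,f_\infty\rangle=r>0,\qquad\langle\nabla\ell_2,f_\infty\rangle\ge Rs_0(1-s_0)-rt_0=t_0(c_0R-r)>0.$$

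*Squares.* Take $\mathbf i=(4,3)/5$, $\mathbf j=(3,-4)/5$ and $\theta^*=(-R,R)$. Then $r_0=5r/4$ and $\mathbf n=(5/4,0)$. At the corner $(R,R)$ we have $\langle\mathbf j,\theta-\theta^*\rangle=6R/5$, and

$$f_\infty=\big(\tfrac34(2R-r),\ r\big).$$

Both components are positive on $K=[R-\delta,R]^2$ for small $\delta$.

In both cases, fix $a$ and $M$ so that $f$ satisfies the strict inequalities of Lemma 4.2. They persist when $\theta^*$ is moved slightly into the interior. They then persist, as does the nonsingularity of $A$, for all discounts $\gamma'$ in some interval $[\gamma_0,1]$. For a class with $\sigma\ge\gamma_0$, apply Lemma 4.1 with $\gamma'=\max\{\gamma,\gamma_0\}$ and $N$ large. ∎

**Remark 4.2 (Comparison with TD and GTDa).** In the on-policy example with discs, ordinary projected TD converges because $A$ is negative definite. Projected TD is the case $r=0$ of GTDb, and GTDb also converges for $r\ge c_0R$. The failure thus occurs at an intermediate radius. GTDa converges on the same problem for every $r>0$, by [15, Theorem 4.5]. The radius required by (1.1) grows without bound as $a\to\infty$, whereas $c_0R$ always suffices.

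### 4.4 An Example at the Discount Threshold

**Theorem 4.3.** *If $4\sigma^2>3+\lambda$, then discs in $\mathbb R^2$ with sufficiently small $r/R$ fail on $\mathcal P(\gamma,\lambda,\bar\rho)$.*

*Proof.* Choose $\gamma'\in[\gamma,\sigma]$ with $\gamma'<1$ and $4\gamma'^2>3+\lambda$. We build an on-policy example with discount $\gamma'$ in three steps.

*Step 1: the chain.* Let $z$ be a nonreal root of unity, and let $Q$ be the cycle whose length is the order of $z$. The functions $k\mapsto\sqrt2\operatorname{Re}(\zeta z^k)$, for $\zeta\in\mathbb C$, form an isometric copy $E$ of the plane $\mathbb C$. On $E$, the operator $P^{(\lambda)}$ is multiplication by $w=(1-\lambda)\gamma'z/(1-\lambda\gamma'z)$.

Take $v=1$ and $u=w-1$, and put $Y=|1-\gamma'z|$. We have $|u|=Y/|1-\lambda\gamma'z|$ and

$$|1-\lambda\gamma'z|^2=1-\lambda+\lambda Y^2-\lambda(1-\lambda)\gamma'^2.$$

Substituting in (3.8) gives

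$$|1-\lambda\gamma'z|^2\,\Delta(v,w)=-(1-\lambda)(1-\gamma'^2)+2(1-\lambda)\gamma'Y-(3+\lambda)Y^2.$$

At $Y=(1-\lambda)\gamma'/(3+\lambda)$, the right side equals $(1-\lambda)\big(4\gamma'^2/(3+\lambda)-1\big)>0$. This value of $Y$ lies in $(1-\gamma',1+\gamma')$, because $4\gamma'>3+\lambda$. Roots of unity are dense in the circle, so we can choose $z$ with $\Delta(v,w)>0$.

*Step 2: the features.* By the maximization preceding (3.8), there is $y\in E$ with

$$\langle y,u-y\rangle>0,\qquad\langle v,u\rangle-\langle w,y\rangle>0.$$

Identify $E$ with $\mathbb R^2$, and let $y_\perp\ne0$ be orthogonal to $y$. The matrix

$$G=\frac{(u-y)(u-y)^\top}{\langle y,u-y\rangle}+y_\perp y_\perp^\top$$

is positive definite and satisfies $Gy=u-y$. Choose the feature map $\Phi=G^{-1/2}:\mathbb R^2\to E$. Put $\vartheta_1=G^{1/2}v$, $x_1=G^{1/2}y$ and $r=|x_1|$. Then

$$A\vartheta_1-Cx_1=G^{-1/2}(u-y)=x_1\in\mathcal N_{B_x}(x_1),$$

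so $\tilde x(\theta^*+\vartheta_1)=x_1$. The function $F(\vartheta)=f(\theta^*+\vartheta)$ depends on neither $\theta^*$ nor $R$. By (3.7), $\langle\vartheta_1,F(\vartheta_1)\rangle>0$.

*Step 3: the trap.* Put $t_1=|\vartheta_1|$, $\tau=\vartheta_1/t_1$ and $j(t)=\langle\tau,F(t\tau)\rangle$. Then $j(t_1)>0$. By Lemma 2.3, $A$ is negative definite. Since $\tilde x$ is bounded, $j(t)\to-\infty$ as $t\to\infty$.

At $\theta=\theta^*+t\tau$ with $t>0$, (2.3) gives $\langle g,\tau\rangle>0$. Also $\langle g,F\rangle\le-|g|^2<0$, because $\nu$ is a nonnegative multiple of $x$ and $\langle g,x\rangle=\langle x,Ax\rangle\le0$. Hence $F(t\tau)$ is never a nonnegative multiple of $\tau$.

Let $t'=\inf\{t>t_1\mid j(t)<0\}$. On $[t_1,t']$ we have $j\ge0$, so the component of $F(t\tau)$ orthogonal to $\tau$ does not vanish there. We can therefore choose $t_2>t'$ and a unit vector $\mathbf n\perp\tau$ such that

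$$j(t_1)>0>j(t_2),\qquad\langle\mathbf n,F(t\tau)\rangle>0\ \text{ on }[t_1,t_2].\tag{4.1}$$

Set $\theta^*=R\mathbf n$, and consider the boundary arc

$$\theta_R(t)=R\cos(t/R)\,\mathbf n+R\sin(t/R)\,\tau,\qquad t_1\le t\le t_2.$$

As $R\to\infty$, we have $\theta_R(t)-\theta^*\to t\tau$ uniformly, and the unit tangent and outward normal tend to $\tau$ and $\mathbf n$. By (4.1), for all large $R$ the radial component of $f$ is positive on the arc, and its tangential component points into the arc at both ends.

A sufficiently thin annular sector along this arc therefore satisfies case 1 of Lemma 4.2. Move $\theta^*$ slightly inward and apply Lemma 4.1. Scaling $\theta^*$, $R$ and $r$ by a common factor scales the solutions, so only the ratio $r/R$ matters. ∎

## 5 Exact Thresholds

We now combine the two preceding sections. Every necessity statement below comes with failure in the sense of Definition 2.2, so Proposition 2.2(2) applies to it.

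**Theorem 5.1.** *Fix $\lambda\in[0,1)$.*

1. *Fix $\gamma$. A pair $(B_\theta,B_x)$ is safe for all values of $\bar\rho$ if and only if $B_x\supset B_\theta-B_\theta$. The same criterion holds for any single class with $\lambda\sigma\ge1$.*
2. *For the class of all on-policy problems, with arbitrary $\gamma<1$, balls are safe if and only if $r\ge c_0R$. Cubes are safe if and only if $r\ge2R$.*
3. *Every pair is safe for $\mathcal P(\gamma,\lambda,\bar\rho)$ if and only if $4\gamma^2\bar\rho\le3+\lambda$.*
4. *If $1\le m\le1+c_0^2$, balls are safe for $\mathcal P(\gamma,\lambda,\bar\rho)$ if and only if $r\ge c_0R$. If $m\ge2$, they are safe if and only if $r\ge2(1-1/m)R$.*
5. *Equal balls are safe for $\mathcal P(\gamma,\lambda,\bar\rho)$ if and only if $(1+\lambda)\gamma\sqrt{\bar\rho}\le2$.*

*Proof.* For part 1, sufficiency is Theorem 3.1 with $x_{\rm opt}=0$. Necessity follows from Theorem 4.1, since $q=1$ when $\lambda\sigma\ge1$, $q\to1$ as $\bar\rho\to\infty$, and $B_x$ is closed. Part 3 combines Theorems 3.3 and 4.3.

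For finite $m$, Lemma 2.3 verifies the hypothesis of Theorem 3.2 with $\varepsilon=\max\{c_0^2,m-1\}$. Thus balls are safe whenever

$$r\ge c\big(\max\{c_0^2,m-1\}\big)R.\tag{5.1}$$

Together with Theorem 3.1, this gives sufficiency in parts 2 and 4. Necessity in those parts follows from Theorems 4.1 and 4.2.

Finally, $(1+\lambda)\sigma\le2$ is equivalent to $m\le2$. In that case the right side of (5.1) is at most $R$. If $m>2$, then $2(1-1/m)>1$, and equal balls fail by Theorem 4.1. This proves part 5. ∎

## 6 Discussion

Constrained GTDb does need a larger auxiliary set than GTDa, as [15] suggested. The size it needs can nevertheless be chosen without knowing the model: whenever $B_\theta$ contains a solution, $r=2R$ suffices, and no smaller universal ratio does. A poorly chosen constraint can destroy convergence even on-policy. With $\lambda=0$, this happens for some problem and some radius as soon as $\gamma>\sqrt3/2$.

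These are worst-case results. The on-policy examples place the solution near the boundary of $B_\theta$ and use features that are not whitened. For balls, the latter is essential. If $C=I$, then $x=sA(\theta-\theta^*)$ for some $s\in(0,1]$, and

$$\langle\theta-\theta^*,f\rangle=(1-s)\langle\theta-\theta^*,A(\theta-\theta^*)\rangle-s|A(\theta-\theta^*)|^2.$$

On-policy, this is negative for $\theta\ne\theta^*$, whatever the radius. A bound such as $|\phi(s)|\le1$ does not help, since scaling all features by a constant with $\theta^*$ fixed only rescales time in (2.1).

We have not determined the critical ratio $r/R$ for balls in two ranges of the parameters:

- For $1+c_0^2<m<2$, it lies between $\max\{c_0,2(1-1/m)\}$ and $\sqrt{m-1}$. These bounds differ by a factor less than $1.4$.
- For $\sqrt{3+\lambda}/2<\sigma<1$, it lies in $(0,c_0]$ and tends to $c_0$ as $\sigma\uparrow1$.

It would also be useful to obtain finite-time bounds like those of [14] under the radii found here.

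## Appendix: Proof of Proposition 2.2

Fix a sample path on which Condition 2.1 holds. A *run* is a choice of the shift $N\ge0$ and of an initial point in $B_\theta\times B_x$. We examine a run from an index $n$ onward. The symbol $o(1)$ denotes a quantity that tends to zero as $n+N\to\infty$, uniformly over runs. Let $a_i$ stand for either $\alpha_{i+N}$ or $\beta_{i+N}$, and call $\sum_{i=j}^{k-1}a_i$ the *length* of the index window $[j,k)$.

*Step 1: averaging.* Let $D_i$ be $W_i-W$ or $|W_i|-\bar w$, and let $\Sigma_i=\sum_{l<i}D_l$. Then $\sup_{i\ge n}|\Sigma_i|/(i+N)^\kappa=o(1)$. For $n\le j<k$, summation by parts and the stepsize conditions give

$$\sum_{i=j}^{k-1}a_iD_i=a_k\Sigma_k-a_j\Sigma_j+\sum_{i=j}^{k-1}(a_i-a_{i+1})\Sigma_{i+1}=o(1)\Big(1+\sum_{i=j}^{k-1}a_i\Big).\tag{A.1}$$

In particular, over a window of length $t$ we have $\sum a_i|W_i|\le(\bar w+1)t+o(1)$.

*Step 2: one time-scale.* Let $\mathcal D$ be compact and convex. Consider, on a window of fixed length starting at $n$, a recursion

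$$y_{i+1}=\Pi_{\mathcal D}(y_i+a_ih_i),\qquad h_i=G(W_i,y_i)+\epsilon_i.$$

Suppose that $G$ is linear in its first argument and Lipschitz in its second, and that $\sum a_i|\epsilon_i|=o(1)$ on the window. We claim that the iterates stay within $o(1)$ of the solution of $\dot y\in G(W,y)-\mathcal N_{\mathcal D}(y)$ started at $y_n$.

Take any sequence of runs and indices with $n+N\to\infty$. By Step 1, the interpolated paths are Lipschitz with a common constant, up to an additive $o(1)$. A subsequence therefore converges uniformly to a Lipschitz path $y(\cdot)$. For $z\in\mathcal D$,

$$|y_{i+1}-z|^2\le|y_i-z|^2+2a_i\langle h_i,y_i-z\rangle+a_i^2|h_i|^2.$$

The last terms sum to $o(1)$, because $\max_ia_i|h_i|=o(1)$ and $\sum a_i|h_i|$ is bounded. Sum the inequality over a subwindow, divide that subwindow into short pieces on which $y_i$ is nearly constant, and apply (A.1) on each piece. In the limit,

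$$|y(t)-z|^2-|y(s)-z|^2\le2\int_s^t\langle G(W,y(\tau)),y(\tau)-z\rangle\,d\tau.$$

At every point of differentiability, this gives $G(W,y)-\dot y\in\mathcal N_{\mathcal D}(y)$. Uniqueness and continuous dependence on the initial point prove the claim.

*Step 3: two time-scales.* First apply Step 2 to $(\theta_i,x_i)$ with the stepsizes $\beta_{i+N}$, treating the whole $\theta$-increment as an error term. This is allowed because $\alpha_n/\beta_n\to0$. In the limiting inclusion, $\theta$ is constant. Monotonicity of the normal cone gives

$$|x(t)-\tilde x(\theta)|\le e^{-ct}\operatorname{diam}B_x,$$

where $c>0$ is the smallest eigenvalue of $C$.

Fix $t_1>0$. It follows that $|x_i-\tilde x(\theta_i)|\le e^{-ct_1}\operatorname{diam}B_x+o(1)$ whenever $[n,i)$ has fast length at least $t_1+1$. The earlier indices contribute only $o(1)$ to $\sum\alpha_{i+N}|W_i|$. Since $t_1$ is arbitrary, the errors $\epsilon_i=H_i^\top(\tilde x(\theta_i)-x_i)$ satisfy $\sum\alpha_{i+N}|\epsilon_i|=o(1)$ on slow windows of fixed length.

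Now apply Step 2 to $\theta_i$ with the stepsizes $\alpha_{i+N}$. On every slow window of fixed length, the iterates stay within $o(1)$ of the solution of (2.1) started at $\theta_n$.

*Step 4: conclusion.* For part 1, let $\delta>0$. Choose $t_2$ such that all solutions are within $\delta$ of $\Theta_{\rm opt}$ from time $t_2$ on. Step 3, with windows of length $t_2+1$, gives $\limsup_n\operatorname{dist}(\theta_n,\Theta_{\rm opt})\le\delta$.

For part 2, the points reached from $K$ at times in $[1,2]$ form a compact set at some distance $\delta'>0$ from $B_\theta\setminus K$. For large $N$, all stepsizes are below $1$, and the tracking error on every window of length $2$ is below $\min\{\delta,\delta'\}$. So if $\theta_n\in K$, some iterate between slow times $1$ and $2$ later is again in $K$, and the iterates in between are within $\delta$ of $K$.

By induction, all iterates are within $\delta$ of $K$. This holds for all $N$ beyond an almost surely finite threshold, which proves part 2. ∎

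## References

[1] J.-P. Aubin and A. Cellina. *Differential Inclusions.* Springer, 1984.

[2] Y. Bai, T. T. Doan and J. Romberg. Finite-time analysis of projected two-time-scale stochastic approximation. arXiv:2604.00179, 2026.

[3] H. Brézis. *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert.* North-Holland, 1973.

[4] S. Ghiassian, A. Patterson, S. Garg, D. Gupta, A. White and M. White. Gradient temporal-difference learning with regularized corrections. *ICML*, 2020.

[5] H. J. Kushner and D. S. Clark. *Stochastic Approximation Methods for Constrained and Unconstrained Systems.* Springer, 1978.

[6] H. J. Kushner and G. G. Yin. *Stochastic Approximation and Recursive Algorithms and Applications*, 2nd ed. Springer, 2003.

[7] H. R. Maei. *Gradient Temporal-Difference Learning Algorithms.* PhD thesis, University of Alberta, 2011.

[8] V. Mahadevan, C. Chen, S. D. Liu and S. Zhang. Convergence of two-timescale Markovian stochastic approximations with applications in reinforcement learning. arXiv:2605.31172, 2026.

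[9] A. Patterson, V. Liao and M. White. Robust losses for learning value functions. *IEEE Transactions on Pattern Analysis and Machine Intelligence* 45(5), 2023. arXiv:2205.08464.

[10] R. Singh, V. S. Borkar and E. Moulines. Finite-time concentration and convergence rates for projected two-time-scale stochastic approximation with Markov noise. arXiv:2609.34791, 2026.

[11] R. S. Sutton, H. R. Maei, D. Precup, S. Bhatnagar, D. Silver, C. Szepesvári and E. Wiewiora. Fast gradient-descent methods for temporal-difference learning with linear function approximation. *ICML*, 2009.

[12] J. N. Tsitsiklis and B. Van Roy. Feature-based methods for large scale dynamic programming. *Machine Learning* 22, 1996.

[13] J. N. Tsitsiklis and B. Van Roy. An analysis of temporal-difference learning with function approximation. *IEEE Transactions on Automatic Control* 42(5), 1997.

[14] T. Xu, S. Zou and Y. Liang. Two time-scale off-policy TD learning: Non-asymptotic analysis over Markovian samples. *NeurIPS*, 2019.

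[15] H. Yu. On convergence of some gradient-based temporal-differences algorithms for off-policy learning. arXiv:1712.09652, 2017.
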